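# On the Size of Iterated Differences of Polyhedra Fitting a Random Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iterated difference of polyhedra $P_1\backslash(P_2\backslash(\ldots P_k)\ldots)$ written with $m$ halfspaces gives a two-layered neural network with $m$ hidden units. Many simple regions are not of this form, yet every finite sample of a region can be classified by an iterated difference. This paper determines how many halfspaces this takes. Fix $d\ge2$, a convex body $K\subset\mathbb R^d$, and a polyhedral region $V$ that does not coincide almost everywhere on $K$ with an iterated difference. Draw $N$ independent points from a density bounded above and below on $K$, and label them by $V$. With probability tending to 1, and with constants depending on these data: (i) the least number of halfspaces is $\Theta(\sqrt N)$, with the same exponent in every dimension; (ii) if at most $k$ polyhedra are allowed, where $k\ge CN^{2/(d+2)}$, it is $\Theta(\sqrt N+N/k)$; (iii) the classical construction by alternating convex hulls uses $\Omega(N^{d/(d+2)})$ halfspaces, which is far from optimal when $d\ge3$.

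## 1 Introduction

Iterated differences of polyhedra were introduced by Zwietering, Aarts and Wessels [16] and by Shonkwiler [15], as regions that a depth-2 multilayer perceptron (MLP) with threshold units computes exactly. Mayoraz [13] proved that such a region can be rewritten with the halfspaces of any given basis and their complements, so that its network needs no further hidden units. He also noted that a region as simple as the Swiss flag lies outside the class.

A network, however, is usually built from a finite sample of the region. On a sample the obstacle disappears: taking convex hulls of the two classes in turn always ends with an iterated difference that classifies every point correctly. The basis of the region is then no longer enough, and the cost grows with the number $N$ of points. It can be measured by the *size* $m$, which counts the halfspaces and hence the hidden units, or by the *length* $k$, which counts the polyhedra. Two questions arise for a polyhedral region $V$ outside the class:

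**Q1** what is the smallest size of an iterated difference fitting $N$ random points labelled by $V$?

**Q2** can the size and the length be made small at the same time?

We answer both up to constant factors, for a fixed region in fixed dimension $d\ge2$ and a density bounded above and below on a convex body. The smallest size is of order $\sqrt N$. Moreover, the product $km$ is at least of order $N$, and this order is attained throughout the range $N^{2/(d+2)}\le k\le\sqrt N$. Thus the answer to Q2 is negative for $d\ge3$. The lower bounds concern iterated differences, and not arbitrary MLPs.

For arbitrary labels on points in general position, Baum's MLP has $\lceil N/d\rceil$ hidden units [2]. Algorithms that build nested differences are studied in [3, 10]. On the Boolean cube, iterated differences appear as *linear decision lists*, with size lower bounds in [5] and a hierarchy with respect to the length in [14]. Convex hull peeling of unlabelled random points is analysed in [4, 7]. We know of no earlier answer to Q1 or Q2.

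The main difficulty is to avoid losing a logarithm in the lower bound. The usual count of the dichotomies realized by $m$ halfspaces costs $\log N$ bits per halfspace. The Vapnik–Chervonenkis dimension does not remove this loss, since for unions of $m$ halfspaces it is already of order $m\log m$ in dimension 4 [6]. We show that, for approximation in volume with a fixed tolerance, a bounded number of bits per halfspace is enough.

Section 2 describes what prevents a region from being an iterated difference. Section 3 proves the approximation result. Section 4 gives the main theorem and its consequences.

## 2 Iterated differences and samples

Let $d\ge2$, let $K\subset\mathbb R^d$ be a convex body, and let $\mu$ be a probability measure on $K$ whose density lies between two positive constants. The region $V$ is a Boolean combination of halfspaces bounded by distinct hyperplanes $H_j=\{h_j=0\}$, $j=1,\dots,p$. Each $h_j$ is affine with unit gradient $\nu_j$. The components of $\mathbb R^d\backslash\bigcup_jH_j$ are the *cells*. The *colour* of a point or a cell is positive if it lies in $V$, and negative otherwise.

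The sample $X$ consists of $N$ independent points with law $\mu$. Almost surely each of them lies in a cell. Except in Section 3, the letters $c$ and $C$ denote positive constants that depend only on $V$, $K$ and $\mu$ and may change from line to line.

**Definition 2.1** An *iterated difference* of *length* $k$ and *size* $m$ is an expression $D=P_1\backslash(P_2\backslash(\ldots P_k)\ldots)$, where $P_l$ is given as an intersection of $m_l\ge1$ open or closed halfspaces and $m=\sum_lm_l$. It *fits* $X$ if $D\cap X=V\cap X$.

In particular $k\le m$. Since $X$ is finite, allowing only closed halfspaces would not change the pairs $(k,m)$ for which a fit exists. Put
$$\hat P_0=\mathbb R^d,\qquad \hat P_l=P_1\cap\dots\cap P_l,\qquad \hat P_{k+1}=\emptyset .$$
The *shell* $\hat P_l\backslash\hat P_{l+1}$ lies in $D$ for odd $l$ and is disjoint from $D$ for even $l$.

**Definition 2.2** The *pieces* of a list of halfspaces $G_1,\dots,G_m$ are the convex sets $G_j\backslash(G_1\cup\dots\cup G_{j-1})$, followed by the *last piece*, which is the complement of $G_1\cup\dots\cup G_m$.

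Given $D$, list the complements of the halfspaces defining $P_1$, then those for $P_2$, and so on. Every piece of this list lies in one shell. The output weights $\pm2^{-j}$ and the bias $\pm2^{-m-1}$, with signs given by the pieces, produce the MLP with $m$ hidden units.

Conversely, colour the pieces of a list of $m$ halfspaces so that the colours form $k$ runs. On $K$, the union of the positive pieces is then an iterated difference of length at most $k+1$ and size at most $m+2$. To see this, represent the last piece by a halfspace containing $K$. If necessary, begin the list with a negative halfspace missing $K$. Then let $P_l$ be the intersection of the complements of the halfspaces in the $l$th run.

**Definition 2.3** A *facet point* is an interior point $a$ of $K$ that lies on exactly one hyperplane $H_j$, written $H(a)$, and whose two adjacent cells have opposite colours. An *obstruction* is a nonempty finite set $A$ of facet points such that, for every $a\in A$, there are points $a^+,a^-\in A$ strictly on opposite sides of $H(a)$.

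For the Swiss flag, the midpoints of the eight lateral sides of the arms of the cross form an obstruction. For $\{x_1x_2>0\}$ in $[-1,1]^d$, so do the four points $\pm e_1/2$, $\pm e_2/2$. The next statement uses the mechanism of [13, Theorem 4 and Proposition 7], in the form needed here.

**Proposition 1** If there is no obstruction, then $V$ coincides almost everywhere on $K$ with an iterated difference of size at most $p+2$.

**Proof:** An open convex subset of $K$ without facet points has only one colour, up to a null set. Indeed, it remains connected when the sets $H_i\cap H_j$, $i\neq j$, are removed, and crossing a single hyperplane inside it does not change the colour.

Start with $U=\operatorname{int}K$ and an empty list. Suppose that $U$ contains a facet point. Consider the hyperplanes carrying facet points of $U$. If each of them had facet points of $U$ on both open sides, choosing one such point on each side would give an obstruction. So one of these hyperplanes has an open side $G$ such that $U\cap G$ contains no facet point.

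Append $G$ to the list, with the colour of $U\cap G$, and replace $U$ by $U\backslash\overline G$. No hyperplane is used twice. After at most $p$ steps $U$ has no facet point, and we give its colour to the last piece. △

## 3 The pieces of a list of halfspaces

In this section we work in $\mathbb R^n$, $n\ge1$, and $\Omega$ is the closed unit ball. Constants depend only on $n$ and on the tolerance $\delta$ below.

**Definition 3.1** For a convex set $R$ and a point $y$, let
$$M(R,y)=\{u\mid y+u\in R,\ y-u\in R\}.$$

The sets $y+M(R,y)$ are Macbeath's regions [12], a standard tool in the study of caps of convex bodies [1, 9]. We need three elementary properties, and include their proofs.

**Lemma 2** Let $R$ be compact and convex.

(a) If $z-y\in\frac12M(R,y)$, then $\frac12M(R,y)\subset M(R,z)\subset\frac32M(R,y)$.

(b) If $B\subset B'$ are convex bodies symmetric about the origin and $\operatorname{vol}B'\le2^n\operatorname{vol}B$, then $B'\subset2^{2n+1}B$.

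(c) For $0<\theta<1$ and $v>0$, the points $y\in R$ with $\operatorname{vol}M(R,y)\le v$ fill a volume of at most $n\theta\operatorname{vol}R+(2/\theta)^nv$.

**Proof:** (a) If $u\in\frac12M(R,y)$, then $z-y\pm u\in M(R,y)$, so $z\pm u\in R$. For the second inclusion, note that $y'=y-2(z-y)\in R$. If $u\in M(R,z)$, then $y\pm\frac23u=\frac23(z\pm u)+\frac13y'\in R$.

(b) Let $u\in B'$ have norm $s>0$ with respect to $B$. The sets $\frac12B+iu/s$, for integers $0\le i\le s/2$, lie in $B'$ and have disjoint interiors. Hence $(s/2)2^{-n}\le2^n$.

(c) We may assume that $\operatorname{vol}R>(2/\theta)^nv$. Since $\int_R\operatorname{vol}M(R,y)\,dy=2^{-n}(\operatorname{vol}R)^2$, some $o\in R$ has $\operatorname{vol}M(R,o)\ge2^{-n}\operatorname{vol}R$. Every $y\in\theta o+(1-\theta)R$ satisfies $M(R,y)\supset\theta M(R,o)$, and so $\operatorname{vol}M(R,y)>v$. The rest of $R$ has volume at most $n\theta\operatorname{vol}R$. △

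We shall also use the following standard fact twice. Inside a fixed bounded set, the points within distance $\epsilon\le1$ of the boundary of a convex set fill a volume $O(\epsilon)$, uniformly over all convex sets.

**Proposition 3** For every $\delta>0$ and $m\ge1$ there is a collection $\mathcal F_m$ of at most $2^{Cm}$ closed subsets of $\Omega$, where $C=C(n,\delta)$, with the following property. Let $Z\subset\Omega$. Suppose there is a list of at most $m$ halfspaces such that, on each piece, $Z$ coincides with a difference of two convex sets. Then some $F\in\mathcal F_m$ satisfies
$$F\subset Z,\qquad\operatorname{vol}(Z\backslash F)\le\delta .$$

The idea is to let the halfspaces erode the ball continuously, and to record the Macbeath region of each point at the moment when its volume has fallen to about $1/m$. The recorded regions vary slowly from point to point, in the sense of Hörmander's slowly varying metrics [11, §1.4]. Each can therefore be described from a neighbouring one with a bounded number of bits.

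**Proof:** Repeating a halfspace if necessary, or adding one that misses $\Omega$, we may assume that the list has exactly $m$ members. Append a halfspace $G_{m+1}$ whose interior contains $2\Omega$. Write $\operatorname{int}G_j=\{f_j>0\}$, with $f_j$ affine and $f_j\le1$ on $2\Omega$. For $1\le j\le m+1$ and $0\le s\le1$, put
$$R_{j-s}=\{x\in2\Omega\mid f_1(x)\le0,\ \dots,\ f_{j-1}(x)\le0,\ f_j(x)\le s\}.$$
The sets $R_t$ decrease from $R_0=2\Omega$ to $R_{m+1}=\emptyset$. If $\bar f_j$ is the linear part of $f_j$, then
$$M(R_{j-s},y)=\{u\in M(R_{j-1},y)\mid\ |\bar f_j(u)|\le s-f_j(y)\}.\tag{1}$$
In particular, $\operatorname{vol}M(R_t,y)$ is continuous in $t$.

*Step 1: the recorded regions.* Let $v=c_0/m$, where $c_0<2^{-n}\operatorname{vol}\Omega$ is a constant to be chosen. For $y\in\frac32\Omega$ we have $M(R_0,y)\supset\frac12\Omega$. We can thus choose a time $t(y)$ at which
$$B(y):=M(R_{t(y)},y)$$
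has volume $v$. With $\gamma=2^{2n+2}$, for all $y,z\in\frac32\Omega$,
$$z\in y+\tfrac12B(y)\quad\Longrightarrow\quad B(z)\subset\gamma B(y)\ \text{ and }\ B(y)\subset\gamma B(z).\tag{2}$$
Indeed, by Lemma 2(a), the set $M(R_{t(y)},z)$ lies between $\frac12B(y)$ and $\frac32B(y)$. Since the $R_t$ are nested, it either contains $B(z)$ or is contained in it. The ratio of the two volumes is at most $2^n$, so Lemma 2(b) gives (2).

*Step 2: most recorded regions lie in one piece.* The sets $E_j=R_{j-1}\cap\{f_j\ge0\}$ cover $2\Omega$ and have disjoint interiors. The interior of each lies in one piece of the original list. Call $y\in\Omega$ *good* if $\operatorname{vol}M(E_j,y)>v$ for some $j$.

By Lemma 2(c), the other points of $\Omega$ fill a volume of at most
$$n\theta\operatorname{vol}(2\Omega)+(m+1)(2/\theta)^nv .$$
Choose $\theta$, and then $c_0$, so that this is at most $\delta/2$ for all $m$.

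For a good point $y$ we have $f_j(y)>0$ and
$$M(E_j,y)=\{u\in M(R_{j-1},y)\mid\ |\bar f_j(u)|\le f_j(y)\}.$$
By (1), this set is comparable under inclusion with $M(R_t,y)$ for every $t$. Its volume exceeds $v$, so it contains $B(y)$. Therefore $y+\frac12B(y)$ lies in the interior of $E_j$, and hence in one piece.

*Step 3: rounding to a fixed family.* A *box* is a closed parallelepiped of positive volume. For a box $\Pi$, let $s\Pi$ denote its dilation by $s$ about its centre. Call two boxes *similar* if $\frac12\Pi\subset\Pi'$ and $\frac12\Pi'\subset\Pi$. This implies $\Pi'\subset3\Pi$. Fix, once and for all, a maximal family $\Lambda$ of pairwise non-similar boxes. Every box is similar to a member of $\Lambda$.

Call two boxes *neighbours* if each lies in the dilation of the other by $12n(\gamma^2+1)$. A box has at most $\Delta=\Delta(n)$ neighbours in $\Lambda$. To see this, map it affinely onto the unit cube. Its neighbours then form a compact set of boxes, which is covered by finitely many open sets each consisting of mutually similar boxes.

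Let $y\in\Omega$. By John's theorem, some box centred at $y$ lies between $y+\frac1{6n}B(y)$ and $y+\frac16B(y)$. Choose $\Pi(y)\in\Lambda$ similar to it. Then
$$y+\tfrac1{12n}B(y)\ \subset\ \Pi(y)\ \subset\ y+\tfrac12B(y)\ \subset\ \tfrac32\Omega .\tag{3}$$
Let $\mathcal B=\{\Pi(y)\mid y\in\Omega\}$.

Suppose that $\Pi(y)$ and $\Pi(z)$ have a common point $x$. Applying (2) to the pairs $(y,x)$ and $(z,x)$ gives $B(z)\subset\gamma^2B(y)$ and $B(y)\subset\gamma^2B(z)$. By (3), the two boxes are neighbours.

Hence no point lies in more than $\Delta$ members of $\mathcal B$, and their total volume is at most $\Delta\operatorname{vol}(2\Omega)$. Each has volume at least $(12n)^{-n}v$, so $\mathcal B$ has at most $Cm$ members.

*Step 4: counting the families $\mathcal B$.* The members of $\mathcal B$ are finitely many closed sets which meet and cover the connected set $\Omega$. Thus $\mathcal B$ is connected in the neighbour graph of $\Lambda$. It is the set of vertices visited by a walk of at most $2Cm$ steps.

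The first box of the walk lies in $2\Omega$ and has volume at least $cv$, so it contains a ball of radius $c'v$ about its centre. Two such boxes are similar if their corresponding vertices are within $c''v$ of each other. There are therefore at most $(Cm)^{n(n+1)}$ choices for the first box. Each step has at most $\Delta$ choices. Altogether, at most $2^{Cm}$ families $\mathcal B$ can occur, over all lists.

*Step 5: conclusion.* Divide each member of $\mathcal B$ into $q^n$ equal sub-boxes. Let $F$ be the union of the sub-boxes contained in $Z$. For fixed $q$, there are at most $2^{Cm}$ possible sets $F$. They form $\mathcal F_m$.

Let $y\in Z\backslash F$ be good. By Step 2 and (3), the box $\Pi(y)$ lies in one piece, so on this box $Z$ is a difference of two convex sets. A sub-box of $\Pi(y)$ containing $y$ meets both $Z$ and its complement. It therefore meets the boundary of one of these two convex sets. After an affine map onto the unit cube, we see that such sub-boxes fill a fraction at most $C/q$ of $\Pi(y)$.

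The good points of $Z\backslash F$ thus fill a volume of at most $C\Delta\operatorname{vol}(2\Omega)/q$. This is at most $\delta/2$ for a sufficiently large constant $q$. △

As a first illustration, give independent fair labels to $N$ uniform points of $\Omega$. Suppose that a coloured list of $m$ halfspaces classifies them. The pieces of one colour fill at least half of $\Omega$. So some $F\in\mathcal F_m$, filling at least a quarter of $\Omega$, contains no point of the other colour. This has probability at most $2^{Cm+1}(7/8)^N$. With high probability, random labels therefore require $m\ge cN$.

## 4 Main result

If $V$ coincides almost everywhere on $K$ with an iterated difference, that expression fits every sample almost surely. The next theorem covers all the remaining polyhedral regions.

**Theorem 4** Let $V$, $K$ and $\mu$ be as in Section 2. Assume that $V$ does not coincide almost everywhere on $K$ with an iterated difference. There are constants $c,C>0$ such that the following hold for all sufficiently large $N$.

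(i) With probability at least $1-e^{-c\sqrt N}$, every iterated difference of length $k$ and size $m$ that fits $X$ satisfies
$$k\cdot\min(m,\,k^{d/2})\ \ge\ cN .$$

(ii) For each real $\kappa$ with $N^{2/(d+2)}\le\kappa\le\sqrt N$, with probability at least $1-e^{-c\kappa}$, the sample is fitted by an iterated difference of length at most $C\kappa$ and size at most $CN/\kappa$. This iterated difference also agrees with $V$ at every point of $K$ at distance at least $2/\kappa$ from all the $H_j$.

The term $k^{d/2}$ in (i) shows that the range of $\kappa$ in (ii) cannot be extended downwards by more than a constant factor. The proof of (i) uses only the existence of an obstruction. So the converse of Proposition 1 holds, and the theorem applies to the two examples of Section 2. We give the consequences before the proof.

**Corollary 5** Under the hypotheses of Theorem 4, let $k=k(N)\ge CN^{2/(d+2)}$. With probability tending to 1, the smallest size of an iterated difference of length at most $k$ that fits $X$ is $\Theta(\sqrt N+N/k)$. With no restriction on the length, it is $\Theta(\sqrt N)$.

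**Proof:** Part (i) gives $m\ge cN/k$. Since the length never exceeds the size, it also gives $m^2\ge cN$. For the upper bound, use (ii) with $\kappa=\min(k/C,\sqrt N)$. △

On a sample, the convex hull algorithm of [16] takes $P_1=\operatorname{conv}(X\cap V)$. It then takes for $P_{l+1}$ the convex hull of the points of $X\cap P_l$ whose colour differs from that of the vertices of $P_l$. It stops when there are no such points.

**Corollary 6** Under the hypotheses of Theorem 4, with probability tending to 1, the output of the convex hull algorithm has size at least $cN^{d/(d+2)}$. For $d\ge3$, this exceeds the smallest size by a factor of at least $cN^{(d-2)/(2d+4)}$.

**Proof:** The output fits $X$. By induction on $l$, its $l$th polyhedron lies in the set $\hat P_l$ of any other iterated difference fitting $X$. Its length is therefore minimal, and is at most $CN^{2/(d+2)}$ by (ii). Now apply (i). △

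### 4.1 Proof of the lower bound

By Proposition 1 there is an obstruction $A$. Fix $0<\rho\le1$ such that, for every $a\in A$, the closed ball of radius $2\rho$ about $a$ lies in $K$ and meets no $H_j$ other than $H(a)$. Let $\Omega_a$ and $\Omega_a'$ be the closed discs in $H(a)$ with centre $a$ and radii $\rho$ and $\rho/2$. Let $W$ be the convex hull of all the $\Omega'_a$. Since $W$ contains $\Omega'_a$, $a^+$ and $a^-$, it is a neighbourhood of each $a\in A$.

*Step 1: no single polyhedron can pass the obstruction.* Let $G$ be an open halfspace whose boundary contains a point $a\in A$. Then $G\cap\operatorname{int}W$ meets cells of both colours. This happens near $a$ if $\partial G\ne H(a)$, and near $a^+$ or $a^-$ otherwise.

These halfspaces form a compact family. Hence, for some fixed $\rho_1>0$, each set $G\cap W$ contains a ball of radius $\rho_1$ in a cell of each colour. With probability at least $1-Ce^{-cN}$, every ball of radius $\rho_1$ contained in $K$ meets $X$. Assume that this event occurs.

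Let $D$, of length $k$ and size $m$, fit $X$. Let $L$ be the first index with $\hat P_L\not\supset W$. We claim that
$$A\subset\hat P_l\qquad\text{for all }l\le L.\tag{4}$$
Otherwise $\hat P_L$ misses some open halfspace $G$ whose boundary contains a point of $A$. Then $G\cap W$ lies in the shell $\hat P_{L-1}\backslash\hat P_L$ and contains sample points of both colours, which is impossible. This proves (4), and in particular $L\le k$.

*Step 2: the traces on one hyperplane.* Choose $a\in A$ with $\Omega_a'\not\subset\hat P_L$. Write $H=H(a)$ and $Q_l=\hat P_l\cap H$. Volumes of subsets of $H$ are $(d-1)$-dimensional.

The convex set $Q_L$ misses a point of $\Omega'_a$, and hence an open half-disc of radius $\rho/2$ centred at that point. So $\operatorname{vol}(\Omega_a\backslash Q_L)\ge\beta$ for a constant $\beta>0$.

Let $\epsilon=c_1/k$, and let $b(z)$ be the closed disc in $H$ with centre $z$ and radius $\epsilon$. For $0\le l<L$, put
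$$Z_l=\{z\in\Omega_a\mid b(z)\subset Q_l,\ \ b(z)\cap Q_{l+1}=\emptyset\}.$$
Each $Z_l$ is a difference of two convex sets.

A point of $\Omega_a\backslash Q_L$ lies in some $Z_l$ unless it is within $\epsilon$ of the relative boundary of one of $Q_1,\dots,Q_L$. These exceptional points fill a volume of at most $Ck\epsilon$. Choose the constant $c_1\le\rho$ so that this is at most $\beta/2$. Then the union $Z$ of the $Z_l$, over either the even or the odd indices, has volume at least $\beta/4$.

*Step 3: an empty prism.* Let $\nu$ be a unit normal of $H$. We claim that, for a constant $0<c_2\le1$,
$$z\in Z_l,\quad 0<|s|\le c_2\epsilon\quad\Longrightarrow\quad z+s\nu\in\hat P_l\backslash\hat P_{l+1}.\tag{5}$$
Put $y=z+s\nu$. By symmetry, assume that $y$ is on the side of $a^+$. The lines joining $y$ to $a^+$ and to $a^-$ meet $H$ at points $z^+$ and $z^-$. Since $a^\pm$ are at a fixed positive distance from $H$, both points are within $C|s|$ of $z$. They lie in $b(z)$ if $c_2$ is small.

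The point $y$ lies between $z^+\in Q_l$ and $a^+$, so $y\in\hat P_l$ by (4). The point $z^-\notin Q_{l+1}$ lies between $y$ and $a^-$, so $y\notin\hat P_{l+1}$, again by (4). This proves (5).

The indices used in $Z$ have the same parity. Hence $D$ gives the same answer on the two prisms
$$\{z\pm s\nu\mid z\in Z,\ 0<s\le c_2\epsilon\}.$$
These prisms lie in the two cells adjacent to $a$, which have opposite colours. One prism is therefore entirely misclassified, and contains no point of $X$.

*Step 4: few possible prisms.* Put $m^*=\min(m,k^{d/2})$. We show that there is a list of at most $Cm^*$ halfspaces of $H$, each of whose pieces meets at most one $Z_l$.

For a list with at most $m$ members, intersect the list of $D$ with $H$. An intersection that is empty or all of $H$ is replaced by a halfspace of $H$ that misses or contains $\Omega_a$, respectively.

For a list with at most $Ck^{d/2}$ members, use Dudley's theorem [8]: a nonempty convex subset of a fixed ball in $\mathbb R^n$ is contained in a polytope which has $O(\epsilon^{-(n-1)/2})$ facets and lies within distance $\epsilon$ of it. The case $n=1$ is trivial. Apply this with $n=d-1$ to each $Q_l\cap\Omega_a$, $1\le l\le L$, to get polytopes $Q'_l$. List the complements of their defining halfspaces, in order of $l$. A point of $Z_l$ lies in $Q'_1,\dots,Q'_l$ but not in $Q'_{l+1}$, so this list has the required property.

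Now apply Proposition 3 to $\Omega_a$, after rescaling, with a tolerance corresponding to the volume $\beta/8$. Suppose that $km^*\le c_3N$, where $0<c_3\le1$. Since $m^*\ge k$, we have $k\le\sqrt N$. The set $Z$ contains a set $F$ of volume at least $\beta/8$, taken from a fixed collection of at most $\exp(C+Cc_3N/k)$ sets. One of the two prisms of height $c_1c_2/k$ over $F$ misses $X$.

Each such prism has $\mu$-measure at least $c/k$. Here $c$ and $C$ do not depend on $c_3$. Summing over $k$, $a$, the side and $F$, the probability that any of these prisms misses $X$ is at most
$$\sum_{k\le\sqrt N}2|A|\exp\big(C+(Cc_3-c)N/k\big).$$
For small $c_3$ and large $N$, this is at most $e^{-c'\sqrt N}$. Together with the event of Step 1, this proves (i). △

### 4.2 Proof of the upper bound

We remove $K$ along the level sets of a convex function that has a crease on each $H_j$. Each sample point close to a crease gets a halfspace of its own, and the other points share halfspaces. Curving the level sets shortens the iterated difference but requires more shared halfspaces. The use of tangent halfspaces to bound the number of layers follows the upper bound strategies for convex hull peeling in [4, 7].

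Put $\epsilon=1/\kappa$. Let $r=(\kappa^2/N)^{1/(d-2)}$ if $d\ge3$, and $r=1$ if $d=2$. The assumption on $\kappa$ gives
$$N\epsilon^2r^{d-2}=1,\qquad\sqrt\epsilon\le r\le1,\qquad\eta:=\epsilon/r^2\le1.\tag{6}$$

Since $d\ge2$, we can fix a vector $w$ whose component orthogonal to each $\nu_j$ has norm at least $1+p+2\max_{z\in K}\|z\|$. For $\sigma\in\{\pm1\}^p$ and $z\in K$, define
$$\phi(y)=w^\top y+\sum_j|h_j(y)|+\eta\|y\|^2,$$
$$\ell_{\sigma,z}(y)=w^\top y+\sum_j\sigma_jh_j(y)+\eta\big(\|y\|^2-\|y-z\|^2\big).$$
The function $\phi$ is bounded and Lipschitz on $K$, uniformly in $\eta$. The function $\ell_{\sigma,z}$ is affine, and the component of its gradient orthogonal to any $\nu_j$ has norm at least 1. Moreover,
$$\phi(y)-\ell_{\sigma,z}(y)=\eta\|y-z\|^2+2\sum_{j:\ \sigma_jh_j(y)<0}|h_j(y)|.\tag{7}$$

*Step 1: the tests.* Identify each cell with its sign vector, and write $\sigma(x)$ for the cell of $x$. A *test* is a triple $g=(\sigma,z,\tau)$, where $\sigma$ is a cell and $z\in K$. Its halfspace is $G_g=\{\ell_{\sigma,z}\ge\tau\}$, its *level* is $\tau$, and its colour is that of $\sigma$.

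Let $\Sigma=\{x\in K\mid\min_j|h_j(x)|=2\epsilon\}$. Call a point *near* if $\min_j|h_j(x)|<2\epsilon$. Let $S$ consist of $\Sigma$ and the near sample points. Fix a maximal $r$-separated subset $\Gamma$ of $K$. Assign a test $g(x)$ to every $x\in S$ as follows.

- For a near sample point $x$, let $g(x)=(\sigma(x),x,\phi(x))$.
- For $x\in\Sigma$, let $g(x)=(\sigma(x),z,\tau)$. Here $z\in\Gamma$ is chosen with $\|x-z\|\le r$, and $\tau$ is the multiple of $\epsilon$ in $(\phi(x)-2\epsilon,\ \phi(x)-\epsilon]$. These are the *grid tests*. They do not depend on the sample.

By (7), $x\in G_{g(x)}$ in both cases.

In a grid test, $z$ is within $3r$ of some $H_j$, which leaves at most $Cr^{1-d}$ choices. Also $|\tau-\phi(z)|\le Cr$, which leaves at most $Cr/\epsilon$ choices of $\tau$. By (6), there are at most $Cr^{2-d}/\epsilon=CN\epsilon$ grid tests.

By Chernoff's bound, there are at most $CN\epsilon$ near sample points, except with probability $e^{-cN\epsilon}\le e^{-c\kappa}$. The total number of tests is then at most $CN/\kappa$.

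*Step 2: precedence between tests.* For $g=(\sigma,z,\tau)$, draw an arc $g\to g(y)$ whenever $y\in S\cap G_g$ and $\sigma(y)\ne\sigma$. By (7), such a point $y$ satisfies $\phi(y)\ge\tau+2|h_j(y)|>\tau$ for some $j$. So the level increases strictly along every arc. It increases by more than $2\epsilon$ if $y\in\Sigma$, since then $\phi(y)\ge\tau+4\epsilon$.

We show that directed paths have $O(\kappa)$ arcs. Fix any test $g=(\sigma,z,\tau)$. For $t>0$, let $Y(t)$ be the set of points $y\in K\cap G_g$ that lie in a cell other than $\sigma$ and have $\phi(y)\le\tau+t$. By (7), every such point satisfies
$$\|y-z\|\le r\sqrt{t/\epsilon},\qquad 0\le\ell_{\sigma,z}(y)-\tau\le t,\qquad |h_j(y)|\le t/2\ \text{ for some }j.$$
For each $j$, the last two conditions confine the projection of $y$ on the plane spanned by $\nu_j$ and $\nabla\ell_{\sigma,z}$ to a parallelogram of area at most $t^2$. Hence, by (6),
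$$N\mu(Y(t))\le CNt^2\big(r\sqrt{t/\epsilon}\big)^{d-2}=C(t/\epsilon)^{(d+2)/2}.\tag{8}$$

Next consider the grid tests $(\sigma',z',\tau')$ reached from $g$ by an arc and having $\tau'\le\tau+t$. There are none if $t\le2\epsilon$. Otherwise each comes from a point of $Y(2t)$, so $\|z'-z\|\le r\sqrt{2t/\epsilon}+r$. There are at most $C(t/\epsilon)^{d/2}$ choices of $z'$, at most $t/\epsilon+1$ choices of $\tau'$, and at most $2^p$ choices of $\sigma'$. Their number is thus also at most $C(t/\epsilon)^{(d+2)/2}$.

Integrating these two bounds by parts gives, for $\lambda>0$,
$$\sum_{\substack{g\to g'\\ g'\text{ grid test}}}e^{-\lambda(\tau'-\tau)/\epsilon}\ +\ N\int_{Y(\infty)}e^{-\lambda(\phi(y)-\tau)/\epsilon}\,d\mu(y)\ \le\ C\lambda^{-(d+2)/2},\tag{9}$$
uniformly in $g$. Fix a constant $\lambda$ for which the right-hand side is at most $1/e$.

Give a path with levels $\tau_0<\dots<\tau_q$ the weight $e^{-\lambda(\tau_q-\tau_0)/\epsilon}$. The near sample points on a path are distinct, because the levels increase, and distinct sample points are independent. We can therefore apply (9) successively from the end of the path. There are at most $CN$ choices for its first test, so the expected total weight of the paths with $q$ arcs is at most $CNe^{-q}$.

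All levels lie in an interval of constant length $T$, so every path has weight at least $e^{-\lambda T\kappa}$. Take $q=\lceil(\lambda T+2)\kappa\rceil$. The probability that a path with $q$ arcs exists is at most $CNe^{-2\kappa}$, which is at most $e^{-\kappa}$ for large $N$. Assume from now on that there is no such path.

*Step 3: the list.* The *rank* of a test is the largest number of arcs in a path starting from it. List the tests by increasing rank, placing the negative ones first within each rank. The colours form at most $2q$ runs.

For $y\in S$, the first test $g$ whose halfspace contains $y$ belongs to the cell of $y$. Otherwise there would be an arc $g\to g(y)$, and $g(y)$ would be an earlier test containing $y$.

Delete every test that is not the first test of any point of $S$. The first test of each point of $S$ is unchanged. Each remaining test now has a point of $S$ from its own cell in its piece, and the last piece contains no point of $S$.

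It remains to classify the points $y\in K$ with $\min_j|h_j(y)|>2\epsilon$. Any segment in $K$ from such a point to another cell meets $\Sigma$ before leaving the cell of $y$.

Suppose that $y$ lay in the piece of a test belonging to another cell. That piece is convex and contains a point of $S$ from the cell of the test. It would therefore also contain a point of $\Sigma$ from the cell of $y$. This contradicts what we proved for the points of $S$.

For the same reason, all such points $y$ in the last piece lie in a single cell. Give the last piece the colour of that cell, or either colour if there are no such points.

The coloured list now classifies correctly all near sample points, and all points of $K$ with $\min_j|h_j|\ge2\epsilon$. By the conversion of Section 2, it yields an iterated difference of length at most $2q+2\le C\kappa$ and size at most $CN/\kappa$. This proves (ii). △
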